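# Sharp Error Tolerances of the Douglas–Rachford Splitting Method for "Strongly + Weakly" Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Han, and Yuan proved that, under a restriction on the step size, the Douglas–Rachford splitting method (DRSM) minimizes the sum of a strongly convex and a weakly convex function when the strong convexity dominates. They proposed extending this result to inexact iterations. Under the same restriction, and assuming that the optimality inclusion has a solution, we determine how far the extension can go. For arbitrary error tolerances $\varepsilon_k$, we give examples and matching upper bounds that identify, up to constant factors, the dimension-free worst-case error of the last proximal points. For nonincreasing tolerances, norm convergence of the proximal points is guaranteed in Hilbert space if and only if $\varepsilon_k=o(k^{-1/2})$. In $\mathbb R^n$ with $n\ge3$ the exact condition is $\varepsilon_k=O(k^{-1/2})$, and it becomes $\varepsilon_k\to0$ under a relative interior condition. For strongly monotone plus hypomonotone operators, to which the original Fejér argument also applies, the exact condition in Hilbert space is $\varepsilon_k=o(k^{-3/4})$.

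**Key words.** Douglas–Rachford splitting method, weakly convex function, nonsummable errors, lower bound, last iterate

**AMS subject classifications.** 47H05, 65K10, 90C25

## 1. Introduction

Let $f$ and $g$ be proper lower semicontinuous functions on a real Hilbert space $\mathcal H$. This paper concerns the problem

$$\min_{x\in\mathcal H} f(x)+g(x),\tag{1.1}$$

where $f-\frac\beta2\|\cdot\|^2$ and $g+\frac\omega2\|\cdot\|^2$ are convex and $\beta>\omega\ge0$. Neither function needs to be differentiable. With $R_{\lambda f}:=2\,\mathrm{prox}_{\lambda f}-I$ and $\alpha\in(0,1)$, the Douglas–Rachford splitting method (DRSM) iterates one of the operators

$$T=(1-\alpha)I+\alpha R_{\lambda f}R_{\lambda g}\qquad\text{or}\qquad T=(1-\alpha)I+\alpha R_{\lambda g}R_{\lambda f}.\tag{1.2}$$

Guo, Han, and Yuan [11] proved the convergence of both schemes in $\mathbb R^n$ under the assumptions

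$$\lambda>0,\qquad \lambda\beta\omega<(1-\alpha)(\beta-\omega)\tag{1.3}$$

and

$$\operatorname{ri}(\operatorname{dom}f)\cap\operatorname{ri}(\operatorname{dom}g)\ne\emptyset.\tag{1.4}$$

In their image sharpening example, evaluating $\mathrm{prox}_{\lambda g}$ is itself a total variation problem. In [11, section 7] they raise the question of evaluating the reflections only approximately. This leads to the scheme

$$z_k=Tz_{k-1}+e_k,\qquad\|e_k\|\le\varepsilon_k\quad(k\ge1),\qquad d(z_0,\operatorname{Fix}T)\le\varepsilon_0.\tag{1.5}$$

Summable errors are now covered by general theory. The operator $T$ is averaged under (1.3) [6, 10], and averaged iterations tolerate such errors [4, 9, 14]. For $\{z_k\}$ itself nothing more can be said, since $T=I$ when $f$ and $g$ are both the indicator function of the origin.

The output of the method, however, consists of the two proximal points $x_k,y_k$ associated with $z_k$. They may converge to the solution $x^*$ even when $\{z_k\}$ is unbounded. Our aim is to find exactly how large the errors may be for this to happen.

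Set $D_k:=(\|x_k-x^*\|^2+\|y_k-x^*\|^2)^{1/2}$, put $\varepsilon_i:=0$ for $i<0$, and define

$$G_k:=\Bigg(\sum_{m=1}^\infty\Big(\frac{\varepsilon_k+\varepsilon_{k-1}+\dots+\varepsilon_{k-m+1}}m\Big)^2\Bigg)^{1/2},\qquad K_k:=\sum_{i=0}^k\frac{\varepsilon_i}{(k+1-i)^{1/4}}.\tag{1.6}$$

Assume (1.3) and $0\in\partial f(x^*)+\partial g(x^*)$. We prove that the worst value of $D_k$, over all dimensions, problems, and errors, lies between two constant multiples of $G_k$. The lower bound is attained by problems that satisfy every assumption of [11].

The convergence proof in [11] uses only monotonicity properties of $\partial f$ and $\partial g$. For general operators with those properties, we prove that the worst value of $D_k$ lies between two constant multiples of $K_k$. Hence no refinement of that argument which uses monotonicity alone can give the correct answer for (1.1).

For nonincreasing tolerances we obtain the following necessary and sufficient conditions for $D_k\to0$ to be guaranteed. Each row assumes (1.3) and solvability of the optimality inclusion.

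| Class of problems | Exact condition |
|---|---|
| functions or operators on $\mathbb R^n$, with the relative interior condition | $\varepsilon_k\to0$ |
| functions on $\mathbb R^n$, $n\ge3$ | $\varepsilon_k=O(k^{-1/2})$ |
| functions on $\ell^2$ | $\varepsilon_k=o(k^{-1/2})$ |
| operators on $\ell^2$ | $\varepsilon_k=o(k^{-3/4})$ |

Nonsummable errors have been studied for the proximal point method and Tseng's method [13, 21], and for splitting methods with a smooth strongly convex term [12]. The closest rate results are those of Davis and Yin [8], Schmidt, Le Roux, and Bach [18], and Liu and Hu [15]. We compare them with ours in section 4.4.

Section 2 fixes the notation and collects elementary estimates. The lower bounds are constructed in section 3 and shown to be sharp in section 4. Section 5 derives the conditions in the table, and section 6 concludes the paper.

## 2. Preliminaries

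We fix $\alpha,\lambda,\beta,\omega$ satisfying (1.3) and either of the two orders in (1.2). Multiplying $f,g,\beta,\omega$ by $\lambda$, we may and do assume $\lambda=1$. Then (1.3) implies $\omega<1$.

The letters $c,C$ denote positive constants that depend only on these parameters and may change from line to line. Constants that also depend on the problem or on the sequence are denoted by $C'$. For standard facts about monotone operators we refer to [3, 17].

**Definition 2.1.** *The class $\mathcal M$ consists of the pairs $(A,B)$ of operators on a real Hilbert space such that $A-\beta I$ and $B+\omega I$ are maximal monotone and $0\in Ax^*+Bx^*$ for some $x^*$. The subclass $\mathcal F$ consists of those pairs with $A=\partial f$ and $B=\partial g:=\partial(g+\frac\omega2\|\cdot\|^2)-\omega I$, where $f,g$ are as in (1.1).*

The point $x^*$ is unique because $\beta>\omega$. The resolvents $J_A=(I+A)^{-1}$ and $J_B$ are everywhere defined and Lipschitz continuous. For operators they replace the proximal maps in (1.2), and (1.4) is read with $\operatorname{dom}A$ and $\operatorname{dom}B$. The two readings of (1.4) agree on $\mathcal F$.

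Let $A_1$ be the operator whose resolvent is applied first, and let $A_2$ be the other one. Their moduli $(\mu_1,\mu_2)$ are $(-\omega,\beta)$ or $(\beta,-\omega)$. In the class $\mathcal F$ we denote the corresponding functions by $f_1,f_2$. To each $z\in\mathcal H$ we attach

$$x:=J_{A_1}z,\quad y:=J_{A_2}(2x-z),\quad u:=z-x,\quad v:=2x-z-y,\quad r:=x-y.$$

Then

$$u\in A_1x,\qquad v\in A_2y,\qquad u+v=r,\qquad Tz=z-2\alpha r.\tag{2.1}$$

Write $P(z):=(x,y)\in\mathcal H^2$, $\rho(z):=\|r\|$, and $P^*:=(x^*,x^*)$. By (2.1),

$$\operatorname{Fix}T=\{x^*+u:\ u\in A_1x^*,\ -u\in A_2x^*\},\tag{2.2}$$

and $P=P^*$ on this set. In this notation $(x_k,y_k)=P(z_k)$ and $D_k=\|P(z_k)-P^*\|$.

*Remark 2.1.* Suppose that both resolvents are computed with errors of norm at most $\varepsilon$. Then the next iterate is within $C\varepsilon$ of $Tz$, and the computed proximal points are within $C\varepsilon$ of $P(z)$. Conversely, any $e_k$ in (1.5) is produced by the error $e_k/(2\alpha)$ in the second resolvent. So (1.5) describes inexact proximal steps up to constant factors.

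For two points $z,z'$, we write $\Delta z=z-z'$, $\Delta x=x-x'$, and so on, and we set $Q:=\mu_1\|\Delta x\|^2+\mu_2\|\Delta y\|^2$. The next lemma is the two-point form of [11, Theorems 4.3 and 4.5]; see also [6].

**Lemma 2.1.** *There is $\sigma>0$, depending only on the parameters, such that for every problem in $\mathcal M$ and all $z,z'$,*

$$\langle\Delta z,\Delta r\rangle-\|\Delta r\|^2=\langle\Delta u,\Delta x\rangle+\langle\Delta v,\Delta y\rangle\ge Q\ge\sigma\|\Delta P\|^2-(1-\alpha)\|\Delta r\|^2\tag{2.3}$$

*and*

$$\|Tz-Tz'\|^2\le\|z-z'\|^2-4\alpha\sigma\|\Delta P\|^2.\tag{2.4}$$

*Proof.* The identity follows from $\Delta u=\Delta z-\Delta x$ and $\Delta v=\Delta r-\Delta u$. The first inequality is the monotonicity of $A_i-\mu_iI$.

The form $Q+(1-\alpha)\|\Delta x-\Delta y\|^2$ is given by a $2\times2$ matrix with positive trace and determinant $(1-\alpha)(\beta-\omega)-\beta\omega>0$. Taking its smallest eigenvalue as $\sigma$ gives the second inequality. To get (2.4), expand $\|\Delta z-2\alpha\Delta r\|^2$ and use (2.3). ∎

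In particular, $T$ is nonexpansive, $P$ and $r$ are $C$-Lipschitz, and

$$\rho(Tz)\le\rho(z),\qquad\sum_{j=0}^\infty\|P(T^jz)-P(T^jz')\|^2\le C\|z-z'\|^2.\tag{2.5}$$

We group the errors by their age. For a fixed $k$ and $l=0,1,\dots$, let

$$t_l:=k+1-2^l,\qquad s_l:=\sum_{t_{l+1}<i\le t_l}\varepsilon_i.\tag{2.6}$$

Note that $s_l=0$ when $2^l>k+1$.

**Lemma 2.2.** *We have*

$$\frac18\sum_l2^{-l}s_l^2\le G_k^2\le12\sum_l2^{-l}s_l^2,\qquad K_k\le\sum_l2^{-l/4}s_l\le2K_k,\tag{2.7}$$

$$G_k\le\sqrt2\sum_{i=0}^k\frac{\varepsilon_i}{(k+1-i)^{1/2}}.\tag{2.8}$$

*Moreover, changing finitely many tolerances changes $G_k$ and $K_k$ by $o(1)$ as $k\to\infty$.*

*Proof.* For $2^{l+1}\le m<2^{l+2}$, the $m$th average in (1.6) is at least $2^{-l-2}s_l$. This gives the lower bound on $G_k^2$. For $2^l\le m<2^{l+1}$, the average is at most $2^{-l}\sum_{j\le l}s_j$. Young's convolution inequality then yields

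$$G_k^2\le\sum_l\Big(\sum_{j\le l}2^{-(l-j)/2}\,2^{-j/2}s_j\Big)^2\le(1-2^{-1/2})^{-2}\sum_j2^{-j}s_j^2.$$

The bounds on $K_k$ hold because $2^l\le k+1-i<2^{l+1}$ in the $l$th group.

Finally, $G_k$ is a seminorm of the tolerance sequence, and $\sum_{m\ge j}m^{-2}\le2/j$. This proves (2.8), and the last assertion follows. ∎

## 3. Lower bounds

In this section we construct the extremal examples. In both, $T$ and $P$ are linear and $x^*=0$. We write $z_0=e_0$, so that $z_k=\sum_{i=0}^kT^{k-i}e_i$.

### 3.1. An example with functions

We use a direct sum of pairs of lines, a familiar source of slow convergence for the DRSM [7]. Errors of different ages are sent into different planes.

**Theorem 3.1.** *Let $k\ge0$ and $\varepsilon_0,\dots,\varepsilon_k\ge0$. There are a problem in $\mathcal F$ on $\mathbb R^n$, $n=2\lfloor\log_2(k+1)\rfloor+2$, satisfying (1.4), and a sequence (1.5) such that*

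$$D_k\ge c\,G_k.$$

*On $\ell^2$, one problem in $\mathcal F$ serves for all $k$ and all tolerances.*

*Proof.* Let $a_1,a_2\in\mathbb R^2$ be unit vectors at angle $\varphi$, and let

$$f_i:=\frac{\mu_i}2\|\cdot\|^2+\iota_{\mathbb Ra_i},\qquad i=1,2,$$

where $\iota$ denotes an indicator function. With $\nu:=(1+\beta)(1-\omega)$, the map $z\mapsto r$ has the matrix

$$\frac{a_1a_1^\top}{1+\mu_1}+\frac{a_2a_2^\top}{1+\mu_2}-\frac{2\cos\varphi}{\nu}\,a_2a_1^\top.$$

Its trace is $(\beta-\omega+2\sin^2\varphi)/\nu$ and its determinant is $\sin^2\varphi/\nu$. Hence $\tau\in(0,\frac12)$ is an eigenvalue exactly when

$$\sin^2\varphi=\frac{\tau(\beta-\omega-\nu\tau)}{1-2\tau}.$$

Choose $\tau_0\in(0,\frac18]$ so that the right-hand side lies in $(0,1)$ for all $\tau\in(0,\tau_0]$. For such a $\tau$, define $\varphi$ by this equation and let $\xi$ be a unit eigenvector. Then $T\xi=(1-2\alpha\tau)\xi$.

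In this example $\langle u,x\rangle=\mu_1\|x\|^2$ and $\langle v,y\rangle=\mu_2\|y\|^2$. The identity in (2.3), with $z=\xi$ and $z'=0$, therefore gives

$$\tau/2\le\tau-\tau^2=\mu_1\|x\|^2+\mu_2\|y\|^2\le\beta\|P(\xi)\|^2.\tag{3.1}$$

Now take the orthogonal sum of these problems for $\tau_l:=2^{-l}\tau_0$, either over the $l$ with $2^l\le k+1$ or over all $l\ge0$. Both domains are closed subspaces, so (1.4) holds in the finite sum.

Let $\xi_l$ be the eigenvector in the $l$th plane, and set $e_i:=\varepsilon_i\xi_l$ for $i\ge0$ with $t_{l+1}<i\le t_l$. For these $i$,

$$(1-2\alpha\tau_l)^{k-i}\ge1-2^{l+2}\tau_l\ge\tfrac12.$$

Thus the $l$th component of $z_k$ is a multiple of $\xi_l$ with coefficient at least $s_l/2$. By (3.1) and (2.7),

$$D_k^2\ge\frac{\tau_0}{8\beta}\sum_l2^{-l}s_l^2\ge\frac{\tau_0}{96\beta}G_k^2.\qquad∎$$

*Remark 3.1.* If $\varepsilon_0\ge\dots\ge\varepsilon_k$, then $G_k^2\le2(\sum_{i\le k}\varepsilon_i)^2/(k+1)$. A single plane with $\tau=\tau_0/(k+1)$ then gives $D_k\ge cG_k$, so dimension two is enough.

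### 3.2. An example with operators

In the next example $A$ is still a subdifferential, but $B$ is not. The errors travel along a shift without affecting $J_A$, and then reach it at the same time. Averaged shifts and binomial weights are classical in the study of asymptotic regularity [2, 5].

**Theorem 3.2.** *Let $k\ge0$ and $\varepsilon_0,\dots,\varepsilon_k\ge0$. There are a problem in $\mathcal M$ on $\mathbb R^{k+2}$, satisfying (1.4), and a sequence (1.5) such that*

$$D_k\ge\frac{K_k}{3(1+\beta)}.$$

*On $\ell^2$, one problem in $\mathcal M$ serves for all $k$ and all tolerances.*

*Proof.* Write $z=(z^{(0)},z^{(1)},\dots)$. Let $h:=(1,0,0,\dots)$, and let $S$ be the backward shift, $(Sz)^{(j)}=z^{(j+1)}$. We work on $\ell^2$ or on the invariant subspace spanned by the first $k+2$ coordinates. Define

$$A:=\partial\Big(\frac\beta2\|\cdot\|^2+\iota_{\mathbb Rh}\Big),\qquad B:=\Big(\frac{I-S}2\Big)^{-1}-I.$$

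Since $2J_B-I=-S$ is nonexpansive and everywhere defined, $B$ is maximal monotone. In finite dimension $I-S$ is invertible, so $B$ has full domain and (1.4) holds.

We have $J_Az=z^{(0)}h/(1+\beta)$. Thus $2J_A-I$ agrees with $-I$ in all coordinates $j\ge1$. Put $j_0:=0$ if $A$ is applied first and $j_0:=1$ otherwise. In both cases,

$$(Tz)^{(j)}=(1-\alpha)z^{(j)}+\alpha z^{(j+1)}\quad(j\ge j_0),\qquad\|P(z)\|\ge\frac{|z^{(j_0)}|}{1+\beta}.$$

It follows that $(T^mz)^{(j_0)}=\langle b_m,z\rangle$ for $0\le m\le k$, where the nonzero entries of $b_m$ are

$$b_m^{(j_0+j)}=\binom mj\alpha^j(1-\alpha)^{m-j},\qquad0\le j\le m.$$

By Chebyshev's inequality, the entries with $|j-\alpha m|\le\sqrt m$ sum to at least $3/4$. There are at most $3\sqrt{m+1}$ of them, so the Cauchy–Schwarz inequality gives $\|b_m\|\ge\frac13(m+1)^{-1/4}$.

Choosing $e_i:=\varepsilon_ib_{k-i}/\|b_{k-i}\|$, we obtain

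$$z_k^{(j_0)}=\sum_{i=0}^k\varepsilon_i\|b_{k-i}\|\ge K_k/3.\qquad∎$$

## 4. Matching upper bounds

We now show that neither example can be improved by more than a constant factor.

### 4.1. Some preparations

Let $\{z_k\}$ satisfy (1.5), and let $z^*$ be the projection of $z_0$ onto the closed convex set $\operatorname{Fix}T$. Put $z_i:=z^*$ for $i<0$. Then $\|z_i-Tz_{i-1}\|\le\varepsilon_i$ for every integer $i$.

Fix $k$ and recall (2.6). We run the exact method across each group of errors by setting

$$w_l:=T^{2^l}z_{t_{l+1}}.$$

Since $T$ is nonexpansive,

$$\|z_{t_l}-w_l\|\le s_l,\qquad\text{and}\qquad z_{t_l}=w_l=z^*\ \text{ for all large }l.\tag{4.1}$$

Both upper bounds follow by comparing the exact orbits of $z_{t_l}$ and $w_l$ and summing over $l$.

### 4.2. The upper bound for functions

For a problem in $\mathcal F$ and a constant $\kappa>0$, define

$$E(z):=-f_1(x)-f_2(y)+\langle u,r\rangle+\kappa\|r\|^2.$$

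This is the negative of the Douglas–Rachford envelope [16, 20] plus a multiple of $\|r\|^2$. It is finite everywhere and equals $E^*:=-f(x^*)-g(x^*)$ on $\operatorname{Fix}T$.

**Lemma 4.1.** *There is $\kappa>0$, depending only on the parameters, such that for every problem in $\mathcal F$ and all $z,z'$,*

$$E(z)-E(z')\le\langle r,z-z'\rangle+C\|r\|\,\|\Delta P\|-\frac\sigma4\|\Delta P\|^2,\tag{4.2}$$

$$E(Tz)\le E(z)-\alpha\rho(z)^2.\tag{4.3}$$

*Proof.* The subgradient inequalities at $x'$ and $y'$, together with $v'=r'-u'$, give

$$f_1(x)+f_2(y)\ge f_1(x')+f_2(y')+\langle u',\Delta r\rangle+\langle r',\Delta y\rangle+Q/2.$$

Moreover, $\langle u,r\rangle-\langle u',r'\rangle-\langle u',\Delta r\rangle=\langle\Delta z-\Delta x,r\rangle$. Hence

$$E(z)-E(z')\le\langle r,\Delta z\rangle-\langle r,\Delta x\rangle-\langle r',\Delta y\rangle-Q/2+\kappa(\|r\|^2-\|r'\|^2).\tag{4.4}$$

After substituting $r'=r-\Delta r$, the right-hand side becomes

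$$\langle r,\Delta z\rangle+\langle r,2\kappa\Delta r-\Delta x-\Delta y\rangle+\big[\langle\Delta r,\Delta y\rangle-Q/2-\kappa\|\Delta r\|^2\big].$$

By (2.3), $-Q/2\le-\frac\sigma2\|\Delta P\|^2+\frac12\|\Delta r\|^2$. Also $\langle\Delta r,\Delta y\rangle\le\frac\sigma4\|\Delta P\|^2+\frac1\sigma\|\Delta r\|^2$. Thus (4.2) holds for any fixed $\kappa\ge\frac12+\frac1\sigma$.

Next apply (4.4) with $z=Tz'$, so that $\Delta z=-2\alpha r'$, and substitute $r=r'+\Delta r$. The first four terms on the right are at most

$$-2\alpha\|r'\|^2+C\|r'\|\,\|\Delta P\|+C\|\Delta P\|^2\le-\alpha\|r'\|^2+C_0\|\Delta P\|^2,$$

with $C$ and $C_0$ independent of $\kappa$. For this pair of points, (2.4) reads

$$\|r\|^2-\|r'\|^2\le-\frac\sigma\alpha\|\Delta P\|^2.$$

So (4.3) holds if also $\kappa\ge\alpha C_0/\sigma$. ∎

We fix such a $\kappa$. Three consequences of (4.2) will be used:

$$E(z)-E(w)\le C\rho(z)\|z-w\|,\qquad E(z)-E(w)\le\langle r,z-w\rangle+C\rho(z)^2,\tag{4.5}$$

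$$E(w)-E^*\ge\frac\sigma4\|P(w)-P^*\|^2.\tag{4.6}$$

The first uses the Lipschitz continuity of $P$, and the second uses Young's inequality. The third is (4.2) with $z\in\operatorname{Fix}T$ and $z'=w$.

In the next lemma the coefficient of $E(w)$ is exactly one, which allows the estimate to be iterated without loss.

**Lemma 4.2.** *For every problem in $\mathcal F$, all $z,w\in\mathcal H$, and all $m\ge1$,*

$$E(T^mz)\le E(w)+\frac Cm\|z-w\|^2.$$

*Proof.* Let $s:=\|z-w\|$, $\gamma_j:=E(T^jz)-E(w)$, and $\rho_j:=\rho(T^jz)$. By (4.3), $\{\gamma_j\}$ is nonincreasing. We may assume $\gamma_m>0$. Then (4.3) and (4.5) give

$$\alpha\sum_{j<m}\rho_j^2\le\gamma_0-\gamma_m\le\gamma_0\le C\rho_0s.$$

It follows that $\rho_0\le Cs$, and hence that $\sum_{j<m}\rho_j^2\le Cs^2$.

By (2.1) and the second inequality in (4.5),

$$\|T^{j+1}z-w\|^2\le\|T^jz-w\|^2-4\alpha\gamma_j+C\rho_j^2.$$

Summing over $j<m$ yields $4\alpha m\gamma_m\le Cs^2$. ∎

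**Theorem 4.1.** *For every problem in $\mathcal F$, every sequence (1.5), and every $k\ge0$,*

$$D_k\le C\,G_k\qquad\text{and}\qquad E(Tz_k)-E^*\le C\,G_k^2.$$

*Proof.* For $l\ge1$ we have $w_{l-1}=T^{2^{l-1}}z_{t_l}$. Lemma 4.2 and (4.1) give

$$E(w_{l-1})\le E(w_l)+C2^{-l}s_l^2.$$

Summing over $l$ and using (2.7), we get $E(w_0)-E^*\le CG_k^2$.

Also $\|z_k-w_0\|\le\varepsilon_k\le G_k$. The first assertion now follows from (4.6) and the Lipschitz continuity of $P$. The second follows from Lemma 4.2 with $m=1$. ∎

### 4.3. The upper bound for operators

Without function values, we use the following substitute for Lemma 4.2.

**Lemma 4.3.** *For every problem in $\mathcal M$, all $z,w$ with $\|z-w\|\le s$, and all $m\ge1$,*

$$\rho(T^{m-1}z)\le\rho(w)+\frac{Cs}{\sqrt m},\tag{4.7}$$

$$\|P(T^{m-1}z)-P(T^{m-1}w)\|^2\le Cs\Big(\rho(w)+\frac s{\sqrt m}\Big).\tag{4.8}$$

*Proof.* Let $X_j:=P(T^jz)-P(T^jw)$. By (2.5), $\sum_j\|X_j\|^2\le Cs^2$, so some $j<m$ has $\|X_j\|\le Cs/\sqrt m$. For this $j$,

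$$\rho(T^{m-1}z)\le\rho(T^jz)\le\rho(T^jw)+\sqrt2\|X_j\|\le\rho(w)+Cs/\sqrt m.$$

This is (4.7). Since $X_j\to0$, the Cauchy–Schwarz inequality gives

$$\|X_{m-1}\|^2=\sum_{j\ge m-1}\big(\|X_j\|^2-\|X_{j+1}\|^2\big)\le Cs\Big(\sum_{j\ge m-1}\|X_{j+1}-X_j\|^2\Big)^{1/2}.$$

Apply (2.5) to the pairs $(T^mz,T^{m-1}z)$ and $(T^mw,T^{m-1}w)$. This bounds the square root by $C\rho(T^{m-1}z)+C\rho(w)$. Now (4.8) follows from (4.7). ∎

**Theorem 4.2.** *For every problem in $\mathcal M$, every sequence (1.5), and every $k\ge0$,*

$$D_k\le C\,K_k.$$

*Proof.* By (4.1) and (4.7), $\rho(w_l)\le\rho(w_{l+1})+C2^{-l/2}s_{l+1}$. Therefore

$$\rho(w_l)+2^{-l/2}s_l\le C\sum_{j\ge l}2^{-j/2}s_j.$$

Let $Z_l:=T^{2^l-1}z_{t_l}$. Then $Z_0=z_k$, $Z_{l+1}=T^{2^l-1}w_l$, and $Z_l=z^*$ for large $l$. With $\theta_l:=2^{-l/4}s_l$, inequality (4.8) gives

$$\|P(Z_l)-P(Z_{l+1})\|^2\le C\sum_{j\ge l}2^{-j/2}s_ls_j=C\sum_{j\ge l}2^{-(j-l)/4}\theta_l\theta_j.$$

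Taking square roots and summing over $l$, we obtain

$$D_k\le C\sum_l\sum_{j\ge l}2^{-(j-l)/8}\,\frac{\theta_l+\theta_j}2\le C\sum_l\theta_l\le CK_k,$$

where the last step is (2.7). ∎

### 4.4. Relationship to earlier results

For the exact method with two convex functions, one of them strongly convex, Davis and Yin [8] bound the distance to the solution by $o(k^{-1/2})$ at the best iterate and by $o(k^{-1/4})$ at the last. Theorem 3.2, with $\varepsilon_i=0$ for $i\ge1$, shows that for operators the exponent $1/4$ is optimal in a dimension-free bound.

Liu and Hu [15] determine the worst last-iterate objective error of the DRSM for a smooth convex plus a convex function, over a bounded range of step sizes. They also give a bound with additive errors. By Fenchel duality their setting corresponds to $\omega=0$, and we claim no novelty for the error-free rate in that case.

For the proximal gradient method, Schmidt, Le Roux, and Bach [18] bound the objective error of the averaged iterate by a multiple of $(\sum_{i\le k}\varepsilon_i)^2/k$. The scale $k^{-1/2}$ for gradient errors is already visible there. Comparing successively shorter final windows, as in section 4.1, is related to the last-iterate technique of Shamir and Zhang [19].

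To our knowledge, the two-sided bounds for arbitrary tolerances and the resulting necessary and sufficient conditions are new, also for $\omega=0$.

Theorem 4.1 is stronger than what one would get by adding the separate effects of the errors, which leads to the right-hand side of (2.8). For $\varepsilon_i=(k+1-i)^{-1/2}$ that sum has order $\log k$, whereas $G_k$ has order $\sqrt{\log k}$.

## 5. Admissible tolerances

We turn from bounds at a given iteration to convergence on a fixed problem.

**Definition 5.1.** *A nonnegative sequence $\{\varepsilon_k\}_{k\ge1}$ is admissible for a class of problems if $D_k\to0$ for every problem in the class, every $z_0$, and all errors with $\|e_k\|\le\varepsilon_k$.*

### 5.1. Hilbert spaces

By Lemma 2.2, the conditions in the next theorem do not depend on $\varepsilon_0$.

**Theorem 5.1.** *A sequence is admissible for $\mathcal F$ if and only if $G_k\to0$. It is admissible for $\mathcal M$ if and only if $K_k\to0$. Both statements remain true when the classes are restricted to $\mathcal H=\ell^2$.*

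*Proof.* Sufficiency follows from Theorems 4.1 and 4.2.

Suppose that $G_k\ge2\delta>0$ for infinitely many $k$. By Lemma 2.2, we can choose $0=k_0<k_1<\cdots$ so that $G_{k_j}\ge\delta$ still holds after all tolerances outside $(k_{j-1},k_j]$ are replaced by zero.

Take the problem on $\ell^2$ from Theorem 3.1, start at $z_0=0$, and choose the errors one interval at a time. By linearity, $P(z_{k_j})=U_j+V_j$, where $U_j$ is due to the errors up to time $k_{j-1}$ and $V_j$ to those in $(k_{j-1},k_j]$.

Theorem 3.1 provides errors on this interval with $\|V_j\|\ge c\delta$. Reversing all their signs if necessary, we have $\langle U_j,V_j\rangle\ge0$. Hence $D_{k_j}\ge c\delta$ for every $j\ge1$.

The same argument, with $K_k$ and Theorem 3.2, applies to $\mathcal M$. ∎

**Corollary 5.1.**

(i) *A sequence is admissible for $\mathcal F$ if $\varepsilon_k=o(k^{-1/2})$ or $\sum_k\varepsilon_k^2<\infty$. It is admissible for $\mathcal M$ if $\varepsilon_k=o(k^{-3/4})$.*

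(ii) *A nonincreasing sequence is admissible for the problems of $\mathcal F$ on $\ell^2$ only if $\varepsilon_k=o(k^{-1/2})$, and for those of $\mathcal M$ on $\ell^2$ only if $\varepsilon_k=o(k^{-3/4})$.*

*Proof.* For $0<p<1$, the sums $\sum_{i=1}^ki^{-p}(k+1-i)^{p-1}$ are bounded in $k$. Finitely many tolerances may be discarded by Lemma 2.2. So the two little-$o$ conditions imply $G_k\to0$, by (2.8), and $K_k\to0$, respectively. The square summable case follows in the same way from Hardy's inequality $G_k^2\le4\sum_i\varepsilon_i^2$.

For a nonincreasing sequence we have $G_k\ge k^{1/2}\varepsilon_k$ and $K_k\ge k^{3/4}\varepsilon_k$. This proves (ii). ∎

*Remark 5.1.* The tolerance $\varepsilon_k=k^{-2/3}$ is thus safe for every problem in $\mathcal F$, but not for the linear problem on $\ell^2$ in Theorem 3.2. That problem satisfies the inequalities of [11, Theorems 4.1 and 4.2], on which the Fejér analysis rests.

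### 5.2. Euclidean spaces

In finite dimension the borderline case changes sides.

**Theorem 5.2.** *If $\varepsilon_k=O(k^{-1/2})$, then $\{\varepsilon_k\}$ is admissible for the problems of $\mathcal F$ on $\mathbb R^n$, for every $n$.*

*Proof.* By (2.8), $\{G_k\}$ is bounded. Theorem 4.1 then shows that $\{P(z_k)\}$ and $\{E(Tz_k)\}$ are bounded.

We first show that $\rho(z_k)\to0$. For fixed $m\ge1$, it follows from (2.5), (4.3), and (4.6) that

$$\alpha m\,\rho(T^mz_{k-m})^2\le E(Tz_{k-m})-E^*\le C',$$

with $C'$ independent of $k$ and $m$. Since $\|z_k-T^mz_{k-m}\|\to0$, we get $\limsup_k\rho(z_k)^2\le C'/m$. As $m$ is arbitrary, $\rho(z_k)\to0$.

Next we claim that

$$d(z_k,\operatorname{Fix}T)=o(\sqrt k).\tag{5.1}$$

Let $z^*=x^*+u^*\in\operatorname{Fix}T$. Nonexpansiveness gives $\|z_k-z^*\|=O(\sqrt k)$. So every subsequence has a further subsequence along which $(z_k-z^*)/\sqrt k\to\zeta$ and $x_k,y_k\to\bar x$, for some $\zeta$ and $\bar x$. Along it, $u_k/\sqrt k\to\zeta$ and $v_k/\sqrt k\to-\zeta$.

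Dividing the monotonicity inequalities for $A_i-\mu_iI$ by $\sqrt k$ and passing to the limit, we find

$$\langle\zeta,\bar x-p\rangle\ge0\quad(p\in\operatorname{dom}A_1),\qquad\langle\zeta,\bar x-p\rangle\le0\quad(p\in\operatorname{dom}A_2).$$

The choice $p=x^*$ shows that $\langle\zeta,\bar x\rangle=\langle\zeta,x^*\rangle$. So both inequalities hold with $x^*$ in place of $\bar x$. By maximality, $u^*+t\zeta\in A_1x^*$ and $-u^*-t\zeta\in A_2x^*$ for all $t\ge0$. Thus $z^*+\sqrt k\,\zeta\in\operatorname{Fix}T$ by (2.2), and (5.1) follows.

Finally, fix $\delta\in(0,\frac12)$ and let $m:=\lfloor\delta k\rfloor$. Apply Theorem 4.1 and (2.8) to the sequence restarted at $z_{k-m}$. This gives

$$D_k\le C\,\frac{d(z_{k-m},\operatorname{Fix}T)}{\sqrt{m+1}}+C'\sqrt{\frac mk},$$

with $C'$ independent of $\delta$. By (5.1), $\limsup_kD_k\le C'\sqrt\delta$. Letting $\delta\to0$ completes the proof. ∎

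A line and a cone in $\mathbb R^3$ show that this is the limit. The construction uses a convex function with arbitrarily small subgradients at points whose values stay away from the minimum, the phenomenon studied in [1].

**Theorem 5.3.** *Let $\{\varepsilon_k\}_{k\ge1}$ be nonincreasing with $\limsup_k\sqrt k\,\varepsilon_k=\infty$, and let $n\ge3$. There are a problem in $\mathcal F$ on $\mathbb R^n$ and a sequence (1.5), starting at a fixed point of $T$, such that $x_k\not\to x^*$.*

*Proof.* It suffices to treat $n=3$, since both functions can be extended by $+\infty$ outside $\mathbb R^3$. Let $\Lambda:=3+50/\beta$.

Given an integer $N\ge1$ and $k\ge N$, the integer $M=\lfloor\sqrt{k/N}\rfloor$ satisfies $M\varepsilon_{NM^2}\ge\frac12\sqrt{k/N}\,\varepsilon_k$. We can therefore choose integers $8\le M_1<M_2<\cdots$ such that

$$\varepsilon_k\ge\Lambda/M_j\qquad\text{for }1\le k\le2^{j+3}M_j^2.\tag{5.2}$$

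*The problem.* Let $n_0:=(0,0,1)$ and $n_j:=(-2^{-j}/M_j,\ 1/M_j,\ 1)$ for $j\ge1$. Let $\mathcal C$ be the closed convex cone generated by these vectors, and put

$$f:=\frac\beta2\|\cdot\|^2+\iota_{\mathbb Rn_0},\qquad g:=\iota_{\mathcal C}.$$

This problem belongs to $\mathcal F$, with $x^*=0$.

*Approximate fixed points.* For $p\in\mathbb R^2$ define

$$\psi(p):=\max_{i\ge0}\langle n_i,(p,0)\rangle.$$

The maximum is attained because $n_i\to n_0$. The function $\psi$ is nonnegative and $2$-Lipschitz. For a maximizing index $i$, let

$$\zeta:=(p,-\psi(p)),\qquad\xi:=\frac{\psi(p)}\beta n_0,\qquad\xi':=\frac{\psi(p)}\beta n_i,\qquad\gamma:=\|\xi'-\xi\|.$$

We have $-\zeta\in\partial f(\xi)$. Also $\langle\zeta,n_j\rangle\le0$ for all $j$, with equality for $j=i$, so $\zeta\in\partial g(\xi')$. Both proximal maps are nonexpansive here, and hence

$$\mathrm{prox}_f(\xi-\zeta)=\xi,\qquad\|\mathrm{prox}_g(\xi+\zeta)-\xi\|\le2\gamma.$$

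Set $Z(p):=\xi+\zeta$ if $g$ is applied first, and $Z(p):=\xi-\zeta$ otherwise. The map $Z$ is $(3+2/\beta)$-Lipschitz. In either order, the proximal points of $Z(p)$ satisfy

$$\|x-\xi\|\le2\gamma,\qquad\|y-\xi\|\le4\gamma,\qquad\text{so that}\qquad\|TZ(p)-Z(p)\|\le12\gamma.\tag{5.3}$$

*The paths.* Let $\Gamma_j$ be the polygonal path from $(0,0)$ to $(2^jM_j,0)$ and then to $(2^jM_j,2M_j)$. On its first leg $\psi=0$, and so $\gamma=0$.

On its second leg, the terms with $1\le i<j$ in the definition of $\psi$ are nonpositive. So the maximum is attained at $i=0$ or at some $i\ge j$. Consequently

$$\psi\le2,\qquad\gamma\le\frac{2\psi}{\beta M_j}\le\frac4{\beta M_j}\qquad\text{on }\Gamma_j.\tag{5.4}$$

At the endpoint of $\Gamma_j$, the term $i=j$ gives $\psi\ge1$. There (5.3) and (5.4) yield

$$\|x\|\ge\Big(1-\frac4{M_j}\Big)\frac\psi\beta\ge\frac1{2\beta}.$$

*The sequence.* Let $p_0=0$, and let $p_k$ travel to the end of $\Gamma_1$ and back, then to the end of $\Gamma_2$ and back, and so on. On $\Gamma_j$ it moves in steps of length $1/M_j$. The $j$th round trip takes $2(2^j+2)M_j^2\le2^{j+2}M_j^2$ steps, so it is completed by time $2^{j+3}M_j^2$.

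Put $z_k:=Z(p_k)$, so that $z_0=0\in\operatorname{Fix}T$. During the $j$th trip, (5.2)–(5.4) give

$$\|z_k-Tz_{k-1}\|\le\frac{3+2/\beta}{M_j}+\frac{48}{\beta M_j}=\frac\Lambda{M_j}\le\varepsilon_k.$$

Thus $\{z_k\}$ satisfies (1.5), and $\|x_k\|\ge1/(2\beta)$ infinitely often. ∎

This example violates (1.4), and it has to. Under (1.4) the residual is coercive on a suitable subspace, which gives the kind of robustness known for the proximal point method on coercive problems [21].

**Theorem 5.4.** *Let $n\ge1$. A sequence is admissible for the problems of $\mathcal M$ on $\mathbb R^n$ that satisfy (1.4) if and only if $\varepsilon_k\to0$. The same holds with $\mathcal F$ in place of $\mathcal M$.*

*Proof.* For necessity, take $f=\frac\beta2\|\cdot\|^2$ and $g=0$. Choose $e_k$ of norm $\varepsilon_k$ with $\langle e_k,Tz_{k-1}\rangle\ge0$. Then $D_k\ge\|z_k\|/(1+\beta)\ge\varepsilon_k/(1+\beta)$.

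For sufficiency, let $Y$ be the linear span of $\operatorname{dom}A_1-\operatorname{dom}A_2$. All values of $r$ lie in $Y$. If $z-z'\perp Y$, then (2.3) gives $P(z)=P(z')$. Hence the projections of the $z_k$ onto $Y$ obey the same recursion, with the projected errors, and have the same proximal points. We may thus assume $z_k\in Y$.

The domains of $A_1$ and $A_2$ are nearly convex [17, Theorem 12.41]. So by (1.4), the set $\operatorname{ri}\operatorname{dom}A_1-\operatorname{ri}\operatorname{dom}A_2$ is a neighborhood of $0$ in $Y$. Let $b$ belong to it.

A sum of two maximal monotone operators on $\mathbb R^n$ is maximal monotone when the relative interiors of their domains meet [17, Corollary 12.44]. Therefore $x\mapsto A_1x+A_2(x-b)$ is maximal monotone and $(\beta-\omega)$-strongly monotone, and so it is surjective. Choose $x$, $u\in A_1x$, and $v\in A_2(x-b)$ with $u+v=b$. Then $w_b:=x+u$ satisfies $r(w_b)=b$.

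Since $\|\Delta r\|^2\le2\|\Delta P\|^2$, inequality (2.3) for the pair $(z,w_b)$ implies

$$\langle r,z\rangle-\alpha\|r\|^2\ge\langle b,z\rangle+\Big[\langle r-b,w_b\rangle+\Big(\alpha+\frac\sigma2\Big)\|r-b\|^2-\alpha\|r\|^2\Big].$$

The bracket is bounded below as a function of $r$. Let $b$ range over a fixed small multiple of an orthonormal basis of $Y$ and its negatives. We obtain $\eta>0$ such that

$$\|Tz\|^2=\|z\|^2-4\alpha\big(\langle r,z\rangle-\alpha\|r\|^2\big)\le\|z\|^2-4\eta\|z\|+C'\qquad(z\in Y).$$

Thus $\|Tz\|\le\|z\|-\eta$ for $z\in Y$ outside some ball. Since $T$ is bounded on that ball and $\varepsilon_k\to0$, the sequence $\{z_k\}$ is bounded.

For fixed $m$, Theorem 4.2 applied to the sequence restarted at $z_{k-m}$ now gives $\limsup_kD_k\le C'(m+1)^{-1/4}$, with $C'$ independent of $m$. Letting $m\to\infty$ completes the proof. ∎

*Remark 5.2.* In the setting of [11], then, the proximal points converge under all vanishing errors. This convergence is not uniform over problems. For $\varepsilon_k=(k+1)^{-p}$ with $0<p<1$, Remark 3.1 and Theorem 4.1 show that the worst value of $D_k$ over planar problems in $\mathcal F$ satisfying (1.4) has exact order $k^{1/2-p}$.

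## 6. Conclusions

Within the step size range of [11], we have determined how far the convergence of the proximal points survives inexact computation. The dimension-free worst-case error is of order $G_k$ for functions and of order $K_k$ for operators. For nonincreasing tolerances in Hilbert space, the critical exponents are $1/2$ and $3/4$, respectively. For functions on $\mathbb R^n$ with $n\ge3$ the exponent is again $1/2$, now with the endpoint included. Under the relative interior condition in $\mathbb R^n$, any vanishing tolerance suffices.

We have not optimized the constants, and our upper bounds rely on (1.3). We have also left open the admissible tolerances for operators in a fixed dimension $n\ge3$ without (1.4). Corollary 5.1 and Theorem 5.3 place the critical exponent for that class between $1/2$ and $3/4$.
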